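# Using a Single Draw of Action Prices to Beat Square-Root Regret Against Oblivious Adversaries: Application in Diagnostic Screening

Claude

*Autonomous unpublished manuscript*

***Abstract*—On adversarial data, online learners suffer regret of order $\sqrt T$. This paper shows that the rate can fall to polylogarithmic when the data are not tailored to how the decision maker prices its actions, for example to a physician's biopsy threshold. We fix an arbitrary sequence of contexts and bounded losses. We then draw one price for each of $K$ actions, once, from a distribution with bounded conditional densities, and average the positive part of the expected regret over this draw. For the $K$-armed bandit, an efficient algorithm makes this average $O(K\log^2T)$ while keeping regret $O(\sqrt{KT})$ at every price. For uniform prices and large $T$, this is optimal even on i.i.d. losses. We also classify all classes of two or more strategies under uniform prices. With full feedback, the optimal average has order $\log T$, $\log^2T$ or $T$, according to whether the class is finite, infinite with finite Littlestone dimension, or of infinite Littlestone dimension. With bandit feedback, the corresponding orders are $\log^2T$, $\sqrt T$ (up to a factor $\sqrt{\log T}$) and $T$.**

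***Index Terms*—Online learning, multi-armed bandit, smoothed analysis, Littlestone dimension, clinical decision support.**

## I. Introduction

A diagnostic system that learns during deployment makes avoidable errors on the patients from whom it learns. Song, Hsu, Xu and van der Schaar [1] studied this cost for the choice between biopsy and follow-up, with a trade-off between false positives and false negatives set by a physician or an institution. Their guarantees rest on three premises. First, patient outcomes follow a fixed smooth model. Second, the contexts whose risk equals the biopsy threshold are treated as a thin surface. Third, every outcome is revealed, whichever action is taken.

Without such premises, the standard theory gives regret of order $\sqrt T$ after $T$ patients [2], [3]. However, its lower bounds use data on which two actions are almost exactly tied, and a tie depends on the threshold. A population that is hard for a physician who biopsies above 2% risk need not be hard for one who biopsies above 3%. This raises a question: can a single sequence of patients be hard for most physicians?

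An arbitrary sequence can drift through a tie at every threshold. Under bandit feedback, it can also change while the learner is not looking. Nevertheless, we show that for the multi-armed bandit no sequence fixed in advance is hard at most prices. Averaged over prices, the adversarial problem has the same optimal regret as the stochastic one, up to a constant factor. With full feedback, polylogarithmic regret extends to every strategy class of finite Littlestone dimension. With bandit feedback, it extends exactly to the finite classes.

Section II reviews related works, and Section III gives the model. Section IV presents the algorithms and theorems. Section V applies them to screening, and Section VI concludes. Proofs are in the appendices.

## II. Related Works

### A. Fast Rates and Smoothed Analysis

Fast rates in classification usually require a margin condition [4] or an option to abstain [5], [6]. Smoothed online learning [7], [8] requires fresh randomness in every context, and its agnostic rate remains $\sqrt T$ up to logarithms. Our contexts and losses are never perturbed.

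With full feedback and no contexts, random prices act like the perturbation of Kalai and Vempala [9], and their argument gives regret $O(\log T)$. We claim no novelty for that case. The argument does not cover estimated losses or infinite strategy classes.

Online omniprediction serves many losses with one forecast. It attains regret of order $\sqrt T$ for broad families of losses [10] and $T^{1/3}$ for mixable proper losses [11], up to logarithms. Our full-feedback algorithm also uses a single forecast. It is built by defensive forecasting [12], with the product update of [13] and the experts of [3]. The new step shows that few prices can be hard for this forecast. It uses the classical link between Littlestone dimension and thresholds (see [14]). Our lower bounds use a Ramsey argument similar to that in [15].

### B. Multi-Armed Bandits

Lai [16] showed that stochastic bandits with a smooth prior have Bayes regret of order $\log^2T$. Fast rates beyond i.i.d. losses are known when one arm eventually leads by a linear margin [17], or when fixed gaps hold up to limited corruption [18]. To our knowledge, no earlier polylogarithmic bound covers arbitrary sequences under a one-time perturbation. Table I gives a comparison.

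**TABLE I. Comparison with existing bandit guarantees (dependence on $T$)**

| Work | Requirement | Regret |
|---|---|---|
| [2], [19] | None | $\sqrt T$ |
| [16] | I.i.d. losses, smooth prior | $\log^2T$ |
| [17] | One arm leads by a linear margin from a fixed time on | polylog $T$ |
| [18] | Fixed gaps, total corruption $\Gamma$ | $\log T+\sqrt{\Gamma\log T}$ |
| This paper | Any fixed sequence, one draw of prices | $\log^2T$ |

Our algorithm uses the Tsallis regularizer [18], [19] and a bonus for rarely played actions, which comes from [20], [21]. Favoring one action at the expense of the others was studied in [22], [23]. The new mechanism lets the negative regret earned in one epoch pay for the favoritism of the next.

## III. System Model

### A. Sequential Decisions with Prices

There are $K\ge2$ actions and a class $\Pi$ of at least two strategies $\pi:\mathcal X\to[K]$. An arbitrary sequence of contexts $x_t\in\mathcal X$ and losses $\ell_t\in[0,1]^K$, $t\le T$, is fixed first. A price vector $c\in[0,1]^K$ is then drawn and shown to the learner.

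In round $t$, the learner sees $x_t$, selects $a_t$, and pays $\ell_t(a_t)+c_{a_t}$. It observes $\ell_t$ under *full feedback*, and only $\ell_t(a_t)$ under *bandit feedback*. Its regret is
$$R_T(c)=\mathbb E\sum_{t\le T}\big[\ell_t(a_t)+c_{a_t}\big]-\min_{\pi\in\Pi}\sum_{t\le T}\big[\ell_t(\pi(x_t))+c_{\pi(x_t)}\big],$$
where the expectation is over the learner's randomization. The *$K$-armed problem* is the case in which $\Pi$ consists of the $K$ constant strategies.

### B. Screening

Let $s_t\in\{0,1\}$ indicate malignancy, let the two actions be follow-up and biopsy, and put $\ell_t=(1,1-s_t)$ and $c=(0,\theta)$. Up to a term independent of the actions, the total cost equals the weighted error of [1],
$$\theta\cdot(\text{false positives})+(1-\theta)\cdot(\text{false negatives}).\tag{1}$$
Bandit feedback means that only a biopsy reveals the outcome.

### C. Prices and Strategy Classes

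For $\phi\ge1$, call the prices *$\phi$-smooth* if, for all $a\ne b$, the variable $c_a-c_b$ has density at most $\phi$ conditionally on the differences among the prices of actions other than $a$. Independent prices with densities at most $\phi$ are $\phi$-smooth. In screening, the condition says that $\theta$ has density at most $\phi$.

Let $\mathcal H_a=\{\mathbf 1[\pi(\cdot)=a]:\pi\in\Pi\}$. The Littlestone dimension of $\mathcal H_a$ is the largest depth of a complete binary tree of contexts in which every path of labels is realized by a member of $\mathcal H_a$. Let $d$ be its maximum over $a$. We call $d$ the Littlestone dimension of $\Pi$.

A *ladder* of length $l$ consists of contexts $x^1,\dots,x^l$ and functions $h_1,\dots,h_l$ in one $\mathcal H_a$ with $h_i(x^j)=\mathbf 1[j\ge i]$. Let $L$ be the largest ladder length. Binary search shows that $L<2^{d+1}$ when $d$ is finite.

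### D. Price-Averaged Regret Problem

The goal is to minimize $\mathbb E_c[R_T(c)_+]$ on the worst sequence, where $u_+=\max\{u,0\}$. Taking the positive part prevents gains at some prices from hiding losses at others. Define
$$V_T(\Pi)=\inf_{\text{learner}}\ \sup_{(x_t,\ell_t)_{t\le T}}\ \mathbb E_{c\sim\mathrm{Unif}[0,1]^K}\big[R_T(c)_+\big].$$
Throughout, $C$ denotes an absolute constant that may change between appearances.

## IV. Learning Algorithms

### A. Structure of the Bandit Algorithm

Divide time into epochs of doubling length. A learner can keep its regret against one action very small during an epoch if it accepts more regret against the others. It can afford this when it has already outperformed those others.

Our algorithm therefore records *savings* against each action and turns part of them into a *handicap* for the next epoch. If two actions have different total costs over an epoch, the learner is likely to save against at least one of them, however the costs fluctuate inside the epoch. Thus, the prices only need to break ties among the averages over about $\log T$ epochs.

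### B. Description of the Bandit Algorithm

For a probability vector $p$ and $m\in(0,1]$, let
$$\psi(p)=2\sum_b(\sqrt{p_b}-p_b),\qquad \chi(m)=m^{-1/2}+m^{1/2}-2.$$
Both are nonnegative. Let $P_\beta(Z)$ maximize $\beta\psi(p)-\langle p,Z\rangle$ over probability vectors. It is the positive probability vector for which
$$\beta/\sqrt{p_b}-Z_b\quad\text{does not depend on }b,\tag{2}$$
so computing it requires solving one scalar equation.

Table II gives the algorithm for costs $g_t\in[0,1]^K$. In our model, $g_t=(\ell_t+c)/2$. Beyond the observed costs, the algorithm needs no knowledge of $c$, $\phi$ or $T$.

**TABLE II. Savings algorithm**

Set $\zeta=0$. For $j=0,1,2,\dots$, run an epoch of $n=2^j$ rounds, numbered locally.

1. Set $Z_1=\zeta$ and $\beta_t=\sqrt n\,(9-t/n)$ for $0\le t\le n$.
2. For $t=1,\dots,n$:
   - Set $p_t=P_{\beta_t}(Z_t)$ and $m_{t,b}=\min_{s\le t}p_{s,b}$.
   - Set the bonus $r_{t,b}=\sqrt n\,(m_{t,b}^{-1/2}-m_{t-1,b}^{-1/2})$, with $r_1=0$.
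   - Draw $a_t\sim p_t$ and set $\hat g_{t,b}=g_t(b)\mathbf 1[a_t=b]/p_{t,b}$.
   - Set $Z_{t+1}=Z_t+\hat g_t-r_t$.
3. Record the savings $S_b=\sqrt n\,\chi(m_{n,b})$ and set the handicap $\zeta=S/5$.

### C. Evaluation of Algorithm Performance

Let $J=\lfloor\log_2T\rfloor$. For $j<J$, let $\Delta_j(a,b)$ be the absolute value of the average of $g_t(a)-g_t(b)$ over epoch $j$.

**Theorem 1.** For every fixed cost sequence, every $T\ge2$ and every action $a$, the savings algorithm satisfies
$$\mathbb E\sum_{t\le T}\big[g_t(a_t)-g_t(a)\big]\le C\sum_{j<J}\sum_{b\ne a}\min\Big\{2^{j/2},\frac1{\Delta_j(a,b)}\Big\}.$$
The left side is also at most $C\sqrt{KT}$.

*Proof:* See Appendix A. ∎

The best action may change from epoch to epoch, and nothing is assumed within an epoch. Random prices make small gaps unlikely, which gives the main bandit result.

**Theorem 2.** In the $K$-armed problem with bandit feedback, $\phi$-smooth prices and $T\ge2$, the savings algorithm satisfies, on every fixed sequence,
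$$\mathbb E_c[R_T(c)_+]\le C\phi K\log^2T.$$
Conversely, $V_T(\Pi)\ge K\log^2T/C$ for $T\ge(64K)^8$, and this lower bound already holds for i.i.d. Bernoulli losses.

*Proof:* See Appendix B. ∎

### D. Algorithm Performance with Full Feedback

Prices separate actions, but they need not separate strategies. If two strategies biopsy complementary halves of the patients, their cost difference does not depend on the threshold. General classes therefore need a different argument.

We construct a forecast $f_t$ of $\ell_t$ that does not depend on $c$, and play an action that nearly minimizes $f_t+c$. Regret can be large only if many rounds are nearly tied at $c$ and some strategy nearly reproduces the forecast's decisions. Many well-separated prices with both properties would produce a long ladder.

**Theorem 3.** Suppose that $d<\infty$, $T\ge16$ is known, and feedback is full. There is a learner such that, for every fixed sequence, all $\phi$-smooth prices and every $\delta\in(0,1)$,
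$$\mathbb E_c[R_T(c)_+]\le C\phi K^3Ld\log^2T,$$
$$\Pr_c\big\{R_T(c)>C\phi K^3Ld\,\delta^{-1}\log T\big\}\le\delta.$$
The same learner has $R_T(c)\le C\sqrt{KdT\log T}$ at every $c$.

*Proof:* See Appendix C. ∎

### E. Optimal Regret for Every Strategy Class

**Theorem 4.** Fix $K\ge2$ and $\Pi$ with $|\Pi|\ge2$. As $T\to\infty$, the value $V_T(\Pi)$ has the order in Table III, with constants depending on $K$ and $\Pi$.

**TABLE III. Optimal price-averaged regret**

| Strategy class | Full feedback | Bandit feedback |
|---|---|---|
| Finite | $\Theta(\log T)$ | $\Theta(\log^2T)$ |
| Infinite, $d<\infty$ | $\Theta(\log^2T)$ | $\Omega(\sqrt T)$ and $O(\sqrt{T\log T})$ |
| $d=\infty$ | $\Theta(T)$ | $\Theta(T)$ |

*Proof:* See Appendix D. ∎

## V. Practical Considerations

### A. False Positives and False Negatives

**Corollary 1.** In screening, let $\theta\in(0,1)$ have density at most $\phi$, and let $T\ge16$. Consider either of the following cases.

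- Every outcome is revealed and $d<\infty$. Put $r=C\phi Ld\,\delta^{-1}\log T$.
- Only biopsies reveal outcomes, and the strategies are constant on each of $A$ fixed patient clusters. Put $r=C\phi A\,\delta^{-1}\log^2T$.

There is a learner with the following property on every fixed patient sequence, with probability at least $1-\delta$ over $\theta$. Any mixture of strategies with no more expected false negatives than the learner has at most $r/\theta$ fewer expected false positives.

*Proof:* In the first case, use Theorem 3. In the second, use Theorem 2 in each cluster, followed by Markov's inequality. Either way, $R_T(c)\le r$ with probability at least $1-\delta$. Now apply (1). ∎

This compares the learner with other strategies at its own operating point. It does not enforce a prescribed false negative rate. On arbitrary sequences, competing with the best constrained strategy is impossible in general [24].

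### B. Independence of Prices and Data

The sequence must not be tailored to the prices. An adversary who knows $c\in[0,1/2]^K$ can use $\ell_t(a)=(\ell'_t(a)+1)/2-c_a$ for any losses $\ell'_t$. This cancels the prices and restores the usual $\sqrt T$ lower bound. The results therefore do not cover referral patterns that react to the physician's decisions.

## VI. Discussion and Future Works

The main findings are as follows.

- Bandit regret on any fixed sequence can be bounded by the gaps between dyadic epoch averages.
- Under one uniform draw of prices, adversarial and stochastic $K$-armed bandits share the optimal rate $K\log^2T$ for large $T$.
- Polylogarithmic price-averaged regret is possible exactly for classes of finite Littlestone dimension under full feedback, and exactly for finite classes under bandit feedback.

Several questions remain. One entry of Table III has a gap of $\sqrt{\log T}$. The learner of Theorem 3 is not computationally efficient, and our constants for finite classes can be exponential in $|\Pi|$. All guarantees are in expectation over the learner's randomization. Finally, the lower bounds use general loss vectors, so screening alone may admit better rates for some classes.

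## Appendix A: Proof of Theorem 1

Let $\Phi_\beta(Z)=\max_p\{\beta\psi(p)-\langle p,Z\rangle\}$, which is nondecreasing in $\beta$. Let
$$B(q,p)=\sum_b(\sqrt{q_b}-\sqrt{p_b})^2/\sqrt{p_b}.$$
For $p=P_\beta(Z)$ and any probability vector $q$, (2) gives
$$\beta\psi(q)-\langle q,Z\rangle=\Phi_\beta(Z)-\beta B(q,p).\tag{3}$$
Taking $q$ to be the unit vector $e_a$ gives
$$\Phi_\beta(Z)+Z_a=\beta B(e_a,p)=\beta\Big[\chi(p_a)+\sum_{b\ne a}\sqrt{p_b}\Big]\ge0.\tag{4}$$

**Lemma 1.** If $p=P_\beta(Z)$ and $\sqrt{p_b}\,v_b\ge-\beta/2$ for all $b$, then
$$\Phi_\beta(Z+v)-\Phi_\beta(Z)+\langle p,v\rangle\le\frac2\beta\sum_bp_b^{3/2}v_b^2.$$
The left side is unchanged when a constant is added to all coordinates of $v$.

*Proof:* By (3), the left side is $\max_q\{\langle p-q,v\rangle-\beta B(q,p)\}$, which gives the last claim. Write $\sqrt{q_b}=\sqrt{p_b}+y$. Coordinate $b$ contributes
$$-2y\sqrt{p_b}\,v_b-y^2\Big(v_b+\frac{\beta}{\sqrt{p_b}}\Big)\le\frac{p_b^{3/2}v_b^2}{\beta+\sqrt{p_b}\,v_b}\le\frac2\beta p_b^{3/2}v_b^2.\qquad∎$$

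The next two lemmas concern one epoch of nominal length $n$, conditionally on the earlier history.

**Lemma 2.** Let $Q_a=\Phi_{9\sqrt n}(\zeta)+\zeta_a$. For $1\le k\le n$,
$$\mathbb E\sum_{t\le k}\big[g_t(a_t)-g_t(a)\big]\le\tfrac54Q_a-\tfrac12\sqrt n\ \mathbb E\chi(m_{k,a}).$$

*Proof:* If $r_{t,b}>0$, then $p_{t,b}=m_{t,b}$. Setting $m_0=p_1$, we obtain in all cases
$$\sqrt{p_{t,b}}\,r_{t,b}\le\sqrt n\,(1-p_{t,b}),\qquad p_{t,b}r_{t,b}\le\sqrt n\,\big(\sqrt{m_{t-1,b}}-\sqrt{m_{t,b}}\big).\tag{5}$$

Apply Lemma 1 with $v_b=\hat g_{t,b}-g_t(a_t)-r_{t,b}$. This is allowed because $\sqrt{p_{t,b}}\,v_b\ge-1-\sqrt n$ and $\beta_t\ge8\sqrt n$. Let $\mathbb E_t$ denote expectation over $a_t$ given the past. We have
$$\mathbb E_t\big(\hat g_{t,b}-g_t(a_t)\big)^2\le\frac{1-p_{t,b}}{p_{t,b}},\qquad \sum_b\sqrt{p_b}\,(1-p_b)\le\psi(p).$$
With the first part of (5), these show that the bound in Lemma 1 has conditional expectation at most
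$$\frac{\psi(p_t)}{2\sqrt n}+\frac12\sum_bp_{t,b}(1-p_{t,b})r_{t,b}.$$

Put $U_t=\Phi_{\beta_{t-1}}(Z_t)$. Since $\beta_{t-1}-\beta_t=1/\sqrt n$, we have $\Phi_{\beta_t}(Z_t)\le U_t-\psi(p_t)/\sqrt n$. This absorbs the first term above, so
$$\mathbb E_tU_{t+1}\le U_t-\langle p_t,g_t-r_t\rangle+\frac12\sum_bp_{t,b}(1-p_{t,b})r_{t,b}.$$
By (4), $-U_{k+1}\le\zeta_a+\sum_{t\le k}(\hat g_{t,a}-r_{t,a})$. Summing over $t$ bounds the regret against $a$ by
$$Q_a+\mathbb E\sum_{t\le k}\Big[\frac32\sum_{b\ne a}p_{t,b}r_{t,b}-\frac12(1-p_{t,a})r_{t,a}\Big].$$

Both the bonuses and the second part of (5) telescope, giving
$$\sum_{t\le k}p_{t,b}r_{t,b}\le\sqrt{np_{1,b}},\qquad \sum_{t\le k}(1-p_{t,a})r_{t,a}\ge\sqrt n\,\big[\chi(m_{k,a})-\chi(p_{1,a})\big].$$
Hence the regret is at most $Q_a+\frac32\sqrt n\,B(e_a,p_1)-\frac12\sqrt n\,\mathbb E\chi(m_{k,a})$. Finally, $8\sqrt n\,B(e_a,p_1)\le Q_a$ by (4). ∎

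**Lemma 3.** In a completed epoch $j$, let $a\ne b$, $\mu=\min\{m_{n,a},m_{n,b}\}$ and $\Delta=\Delta_j(a,b)$. Then
$$\mathbb E\sqrt{n\mu}\le\min\{\sqrt n,\ 41/\Delta\}.$$

*Proof:* The first bound is immediate, so assume $\Delta>0$. By (2), $|Z_{t,a}-Z_{t,b}|\le9\sqrt{n/\mu}$ for $t=1$ and $t=n$. The accumulated bonus of each of the two actions lies in $[0,\sqrt{n/\mu}\,]$. Therefore
$$\Big|\sum_{t<n}(\hat g_{t,a}-\hat g_{t,b})\Big|\le19\sqrt{n/\mu}.$$
Let $\xi_t=\hat g_{t,a}-\hat g_{t,b}-g_t(a)+g_t(b)$. Round $n$ changes the true cost difference by at most $1$, so
$$\Big|\sum_{t<n}\xi_t\Big|\ge n\Delta-20\sqrt{n/\mu}.$$

Fix $u\ge u_0=40/(\sqrt n\,\Delta)$. The martingale sum
$$M=\sum_{t<n}\xi_t\,\mathbf 1\big[\min\{p_{t,a},p_{t,b}\}\ge u^2\big]$$
has $\mathbb EM^2\le2n/u^2$. On the event $\sqrt\mu\ge u$, all the indicators equal $1$ and $|M|\ge n\Delta/2$. Chebyshev's inequality gives $\Pr\{\sqrt\mu\ge u\}\le8/(u^2n\Delta^2)$. Integrating,
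$$\mathbb E\sqrt\mu\le u_0+\frac8{u_0n\Delta^2}\le\frac{41}{\sqrt n\,\Delta}.\qquad∎$$

We now link the epochs. Use $\psi(p)\le2\sum_{b\ne a}\sqrt{p_b}$, $\sum_{b\ne a}p_b\le1$ and $\zeta\ge0$ to obtain
$$\beta\psi(p)-\langle p,\zeta\rangle\le\zeta_a+\sum_{b\ne a}\big[2\beta\sqrt{p_b}-(\zeta_a+\zeta_b)p_b\big]\le\zeta_a+\sum_{b\ne a}\frac{\beta^2}{\zeta_a+\zeta_b}.\tag{6}$$

Let superscripts denote epochs, and let $\mu^j_b$ be the variable in Lemma 3. Since $\mu_b^j\le1/2$, and $\chi(m)\ge1/(12\sqrt m)$ for $m\le1/2$,
$$S_a^j+S_b^j\ge\tfrac1{12}\sqrt{2^j/\mu_b^j}.$$
Apply (6) with $\zeta=S^j/5$ and $\beta^2=81\cdot2^{j+1}$. This gives
$$\tfrac54Q_a^{j+1}\le\tfrac12S_a^j+C\sum_{b\ne a}\sqrt{2^j\mu_b^j}.$$

Sum Lemma 2 over epochs $0,\dots,J$, the last of which may be incomplete. Each term $\frac12S_a^j$ cancels against the negative term of epoch $j$, and Lemma 3 bounds the remaining terms. The initial term $Q_a^0\le18\sqrt K$ is absorbed by the $j=0$ summand of the theorem, which equals $K-1$.

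For the second claim, use instead $Q_a^{j+1}\le S_a^j/5+18\sqrt{K2^{j+1}}$, which follows from $\psi\le2\sqrt K$. ∎

## Appendix B: Proof of Theorem 2

Let $a^*$ be the action of least total cost, and let $a_{-b}$ be the best action other than $b$, breaking ties by index. Then $a^*=a_{-b}$ for every $b\ne a^*$. Theorem 1 gives
$$R_T(c)_+\le C\sum_{j<J}\sum_{b=1}^K\min\big\{2^{j/2},\,1/\Delta_j(a_{-b},b)\big\}.$$

Condition on the differences among the prices of actions other than $b$. This determines $a_{-b}$, and $\Delta_j(a_{-b},b)=|Y|/2$ for a variable $Y$ with density at most $\phi$. Thus each summand has expectation at most
$$\int_0^{2^{j/2}}\min\{1,4\phi/s\}\,ds\le C\phi(j+1).$$
Summing proves the upper bound. The lower bound is the case $k=K$ of the next lemma, which adapts the classical argument behind [16] to prices.

**Lemma 4.** Suppose that $\Pi$ uses $k\ge2$ different actions at some context and $T\ge(64k)^8$. Then $V_T(\Pi)\ge k\log^2T/C$ under bandit feedback, and $V_T(\Pi)\ge k\log T/C$ under full feedback.

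*Proof:* For any random sequence independent of $c$ and any set $E$ of prices,
$$\sup_{\text{sequences}}\mathbb E_c[R_T(c)_+]\ge\mathbb E\big[R_T(c)\mathbf 1_E\big].\tag{7}$$

Present the given context in every round, and let $\mathcal A$ be the set of $k$ actions used there. Put $w=1/(16k)$. For $a\in\mathcal A$, draw $\vartheta_a$ independently and uniformly from $[1/2,1/2+w]$, and use independent Bernoulli$(\vartheta_a)$ losses. Other actions have constant loss $\vartheta_a=1$.

Let $\lambda_a=\vartheta_a+c_a$, let $N_a$ count the plays of $a$, and let $E=\{\min_{a\in\mathcal A}c_a\le1/4\}$. On $E$, the smallest $\lambda_a$ is attained in $\mathcal A$. Hence the right side of (7) is at least $\mathbb E[\rho\mathbf 1_E]$, where
$$\rho=\sum_a\big(\lambda_a-\min_{a'}\lambda_{a'}\big)N_a.$$

For $b\in\mathcal A$, let $\nu_b=\min_{a\in\mathcal A\setminus\{b\}}\lambda_a$ and
$$\rho_b=(\lambda_b-\nu_b)_+N_b+(\nu_b-\lambda_b)_+(T-N_b).$$
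Let $E_b$ be the event that
$$w\le\min_{a\in\mathcal A\setminus\{b\}}c_a\le\tfrac14\qquad\text{and}\qquad \nu_b-c_b\in\big[\tfrac12+\tfrac w4,\ \tfrac12+\tfrac{3w}4\big].$$
The first condition has probability $(1-w)^{k-1}-(3/4)^{k-1}\ge3/16$. Given it, the second has probability $w/2$. Also $\sum_b\rho_b\mathbf 1_{E_b}\le2\rho\mathbf 1_E$. Indeed, $E_b$ implies $E$ and $\nu_b<1$, and at most one $b$ has $\lambda_b<\nu_b$.

The event $E_b$ does not depend on $\vartheta_b$. Condition on $c$ and the other means, with $E_b$ holding. For $0<\Delta\le w/4$, let $\mathbb P_\pm$ correspond to $\vartheta_b=\nu_b-c_b\pm\Delta$, and put
$$F(\Delta)=\sum_{t\le T}\big[\mathbb P_+(a_t=b)+\mathbb P_-(a_t\ne b)\big].$$
The conditional mean of $\rho_b$ is at least $w^{-1}\int_0^{w/4}\Delta F(\Delta)\,d\Delta$.

One observation of action $b$ contributes Kullback–Leibler divergence at most $17\Delta^2$. We use the chain rule and the Bretagnolle–Huber inequality $P(G)+Q(G^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ [25, Ch. 14–15]. Let $\Delta\ge T^{-1/4}$.

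- Under full feedback, $F\ge\frac12\sum_{t\le T}e^{-17\Delta^2(t-1)}\ge1/(C\Delta^2)$.
- Under bandit feedback, the total divergence is at most $17\Delta^2\mathbb E_+N_b\le y$, where $y=17\Delta^2F$. Hence $F\ge\frac T2e^{-y}$, so $e^{2y}\ge ye^y\ge\sqrt T$. This gives $F\ge\ln T/(68\Delta^2)$.

Integrate over $[T^{-1/4},T^{-1/8}]\subseteq(0,w/4]$, multiply by $\Pr(E_b)\ge3w/32$, and sum over $b$. ∎

## Appendix C: Proof of Theorem 3

**The learner.** We use the following result of [3]. For a binary class of Littlestone dimension at most $d$, there are at most $(T+1)^d$ online predictors, using only the contexts seen so far, such that every member of the class agrees with one of them on any given sequence of $T$ contexts.

Choose one such predictor for each $\mathcal H_a$, and output the least action whose predictor says $1$ (action $1$ if there is none). This gives a set $\mathcal E$ of at most $(T+1)^{Kd}$ experts that reproduces every $\pi\in\Pi$ on any given sequence.

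Let $q(v)$ be the probability vector with $q(v)_a$ proportional to $(1-T(v_a-\min_bv_b))_+$. It is continuous in $v$. A *test* $i$ consists of:

- an expert in $\mathcal E$, whose action in round $t$ is denoted by $b_{t,i}$;
- a grid price $\bar c_i\in\{0,1/T,\dots,1\}^K$;
- a *scale* $\epsilon_i\in\{1,\frac12,\frac14,\dots\}$ with $\epsilon_i\ge1/(2\sqrt T)$.

There are at most $e^\Lambda$ tests, where $\Lambda=(Kd+K+1)\ln(T+1)$. Every scale is at least $2/T$.

Start with weights $W_{1,i}=1$. In round $t$, define
$$w_{t,i}(f)=q(f+\bar c_i)-e_{b_{t,i}},\qquad F_t(f)=\sum_i\epsilon_iW_{t,i}\,w_{t,i}(f).$$
By Brouwer's theorem, some $f_t\in[0,1]^K$ equals the Euclidean projection of $f_t+F_t(f_t)$ onto $[0,1]^K$. Choose one by a fixed rule. It satisfies
$$\langle F_t(f_t),\ell-f_t\rangle\le0\quad\text{for all }\ell\in[0,1]^K.\tag{8}$$
The learner draws $a_t$ from $q(f_t+\bar c)$, where $\bar c$ rounds $c$ down to the grid. It then updates
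$$z_{t,i}=\langle w_{t,i}(f_t),\ell_t-f_t\rangle,\qquad W_{t+1,i}=W_{t,i}\,(1+\epsilon_iz_{t,i}/8).$$
The forecasts $f_t$ do not depend on $c$.

**Regret at one price.** Since $|z_{t,i}|\le2$, the weights stay positive. By (8), their sum never increases. Using $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we obtain
$$\sum_tz_{t,i}\le\frac{8\Lambda}{\epsilon_i}+\frac{\epsilon_i}8\sum_tz_{t,i}^2.\tag{9}$$

Fix $c$ and a best strategy $\pi$ at that price. Define
$$\gamma_t(a)=f_t(a)+c_a-\min_b\big(f_t(b)+c_b\big),\qquad G=\sum_t\gamma_t(\pi(x_t)).$$
Call $t$ an *$\epsilon$-tie* if at least two actions have $\gamma_t(a)\le\epsilon$. Let $N_\epsilon$ count these rounds.

Consider the test with price $\bar c$, scale $\epsilon$, and an expert reproducing $\pi$. The learner plays only actions with $\gamma_t(a)\le2/T$, so $R_T(c)\le\sum_tz_{t,i}+2-G$. Moreover, $z_{t,i}=0$ unless $t$ is an $\epsilon$-tie or $\gamma_t(\pi(x_t))>\epsilon$. Hence $\sum_tz_{t,i}^2\le4(N_\epsilon+G/\epsilon)$, and (9) yields
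$$R_T(c)\le\frac{10\Lambda}\epsilon+\frac{\epsilon N_\epsilon}2-\frac G2.$$

Let $\epsilon(c)$ be the largest scale with $N_\epsilon\le\Lambda/\epsilon^2$. Since $N_\epsilon\le T$, it exists and is at least $\frac12\min\{1,\sqrt{\Lambda/T}\}$. Then
$$R_T(c)\le11\Lambda/\epsilon(c)-G/2.\tag{10}$$
Together with $R_T(c)\le2T$, this proves the bound that holds at every price.

**Lemma 5.** For every scale $\epsilon<1$,
$$\Pr_c\{R_T(c)>0,\ \epsilon(c)=\epsilon\}\le C\phi K^2L\epsilon.$$

*Proof:* On this event, $G\le\Gamma:=22\Lambda/\epsilon$ by (10). Also $N_{2\epsilon}>\Lambda/(4\epsilon^2)$, because $\epsilon(c)$ is the largest admissible scale.

For each action $a$, fix another action $a'$ and put
$$u=c_a-c_{a'},\qquad \tau_t=\min_{b\ne a}\big(f_t(b)+c_b-c_{a'}\big)-f_t(a).$$
The numbers $\tau_t$ depend on $c$ only through the differences among the other prices. If $t$ is a $2\epsilon$-tie and $\gamma_t(a)=0$, then $|\tau_t-u|\le2\epsilon$. If $\mathbf 1[\pi(x_t)=a]\ne\mathbf 1[\tau_t>u]$, then $\gamma_t(\pi(x_t))\ge|\tau_t-u|$. Consequently, on the event of the lemma, the following two properties hold for some $a$:

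1. The set $I(u)=\{t:|\tau_t-u|\le2\epsilon\}$ has at least $m:=\Lambda/(4K\epsilon^2)$ elements.
2. Some $h\in\mathcal H_a$ satisfies $\sum_t|\tau_t-u|\,\mathbf 1\big[h(x_t)\ne\mathbf 1[\tau_t>u]\big]\le\Gamma$.

Fix $a$ and the numbers $\tau_t$. Let $U$ be the set of real $u$ with these two properties, and put $s=4\Gamma/m=352K\epsilon$. Suppose that $U$ contains points $u_1<\dots<u_{4L+4}$ at mutual distances at least $s$, with witnesses $h_1,\dots,h_{4L+4}$.

The sets $I(u_j)$ are disjoint. For $j\ne i$ and $t\in I(u_j)$, the difference $\tau_t-u_i$ has the sign of $j-i$ and magnitude at least $s/2$. By property 2, there are therefore at most $2\Gamma/s=m/2$ pairs $(j,t)$ with $j\ne i$, $t\in I(u_j)$ and $h_i(x_t)\ne\mathbf 1[j>i]$.

Choose $t_j$ uniformly from each $I(u_j)$. Call $i$ *good* if $h_i(x_{t_j})=\mathbf 1[j>i]$ for all $j\ne i$. By property 1 and a union bound, each $i$ is good with probability at least $1/2$. So some choice has good indices $i_1<\dots<i_{2L+2}$.

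The functions indexed by $i_1,i_3,\dots$ and the contexts indexed by $i_2,i_4,\dots$ form a ladder of length $L+1$, a contradiction. Thus $U$ is covered by $4L+3$ intervals of length $2s$. Smoothness and a union bound over $a$ finish the proof. ∎

By (10) and Lemma 5, each of the $O(\log T)$ scales below $1$ contributes at most $C\phi K^2L\Lambda$ to $\mathbb E_c[R_T(c)_+]$. The scale $1$ contributes at most $11\Lambda$.

For $r\ge11\Lambda$, the event $R_T(c)>r$ forces $\epsilon(c)<11\Lambda/r$. Summing Lemma 5 over these scales bounds its probability by $C\phi K^2L\Lambda/r$. Since $\Lambda\le CKd\log T$, both remaining claims follow. ∎

## Appendix D: Proof of Theorem 4

All lower bounds use (7), and constants may now depend on $K$ and $\Pi$.

**Finite classes.** The lower bounds are given by Lemma 4. For the upper bounds, partition $\mathcal X$ into at most $K^{|\Pi|}$ cells on which every strategy is constant. Run a separate $K$-armed learner in each cell. The total regret is at most the sum of the cell regrets, so Theorem 2 handles bandit feedback.

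Under full feedback, play the action of least past cost in the cell. The regret of this rule is at most twice the number of leader changes [9]. A change at visit $t+1$ requires two actions to be within $2$ of the least total cost after $t$ visits. Conditioning on all prices but one shows that this has probability at most $4K/t$. Summing gives $O(\log T)$.

**Classes with $d=\infty$.** Take a tree of depth $T$ shattered by some $\mathcal H_a$, and follow a uniformly random path with labels $y_t$. Set $\ell_t(a)=1-y_t$ and $\ell_t(b)=y_t$ for $b\ne a$. Some strategy has zero loss, while the learner has expected loss $T/2$. For $c\in[0,1/4]^K$, the expected regret is therefore at least $T/4$. The upper bound $2T$ is trivial.

**Infinite classes with $d<\infty$.** Theorem 3 gives the full-feedback upper bound. Under bandit feedback, Exp4 has regret $O(\sqrt{KT\log N})$ against $N$ experts [2]. Applying it to $\mathcal E$ gives $O(\sqrt{T\log T})$. Both lower bounds use the following structure.

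**Lemma 6.** If $\Pi$ is infinite and $d<\infty$, there are actions $a\ne b$, contexts $x^1,x^2,\dots$ and strategies $\pi_1,\pi_2,\dots$ such that $\pi_i(x^i)=a$ and $\pi_i(x^j)=b$ for $j\ne i$.

*Proof:* Start with $\Pi_0=\Pi$. Given an infinite $\Pi_{i-1}$, choose a context $x^i$ on which its members disagree. Choose $b_i$ such that $\Pi_i=\{\pi\in\Pi_{i-1}:\pi(x^i)=b_i\}$ is infinite, and choose $\pi_i\in\Pi_{i-1}\setminus\Pi_i$.

By the pigeonhole principle and Ramsey's theorem, we may pass to an infinite subsequence on which $\pi_i(x^j)$ equals a fixed $b$ for $j<i$, a fixed $a\ne b$ for $j=i$, and a fixed $b'$ for $j>i$. If $b'\ne b$, reversing finite segments gives arbitrarily long ladders in $\mathcal H_b$. Hence $b'=b$. ∎

In both constructions below, action $b$ always has loss $1/2$, and actions other than $a$ and $b$ have loss $1$.

*Full feedback.* Let $M=\lfloor T^{1/4}\rfloor$. For each power of two $n\in[T^{1/4},T^{1/2}]$, present $M$ new contexts from Lemma 6, each $n$ times. This uses at most $2T^{3/4}$ rounds. Fill the remaining rounds with one further context from the lemma. Let the losses of $a$ be independent fair bits.

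Restrict to $c\in[0,1/2]^K$ with $u=c_a-c_b\ge0$. The learner's expected cost is at least $T(1/2+c_b)$. Any $\pi_i$ whose context never appears has exactly that cost.

Fix $n$. By the Berry–Esseen theorem, for large $T$, a sum of $n\ge M$ fair bits is at most $n/2-\frac14\sqrt{n\ln M}$ with probability at least $M^{-1/2}$. So, with probability at least $1/2$, this happens at one of the $M$ contexts presented $n$ times. The strategy for that context then saves at least $\frac14\sqrt{n\ln M}-un$. Thus the expected regret is at least $\frac1{16}\sqrt{n\ln M}$ whenever
$$\tfrac18\sqrt{\ln M/(2n)}<u\le\tfrac18\sqrt{\ln M/n}.$$
These price sets are disjoint for different $n$, and each has probability $\Omega(\sqrt{\ln M/n})$. Each of the $\Omega(\log T)$ values of $n$ therefore contributes $\Omega(\log T)$, for a total of $\Omega(\log^2T)$.

*Bandit feedback.* Let $M=\lfloor\sqrt T\rfloor$. Present each of $x^1,\dots,x^M$ exactly $M$ times, and fill the remaining rounds with $x^{M+1}$. Draw $I$ uniformly from $[M]$. Give action $a$ loss $0$ at $x^I$ and loss $1$ elsewhere. For $c\in[0,1/4]^K$, every deviation from $\pi_I$ costs at least $1/4$.

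Fix $c$ and the learner's random bits. Consider the run in which $a$ always has loss $1$. List the contexts among $x^1,\dots,x^M$ at which this run tries $a$, in order of first trial. The actual run agrees with it until $a$ is tried at $x^I$.

If $x^I$ is not listed, the regret is at least $M/4$. If it is listed in position $r$, the regret is at least $(r-1)/4$. Averaging over $I$ gives at least $(M-1)/8=\Omega(\sqrt T)$. ∎
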